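# The limits of smoothing in derivative-free global minimization for a class of multiple minima problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far smoothing can reduce the cost of minimizing a function on $\mathbb R^d$ that lies between two concentric quadratics with curvatures $l<L$. Let $\kappa=L/l$ and $K=(L+l)/(2\sqrt{Ll})$. Suppose a randomized method may adaptively request the exact value of any linear functional of the objective, such as a component of a smoothed gradient. For fixed $\kappa$ and large $d$, it needs $K^d\log\frac1\epsilon$ requests to reach accuracy $\epsilon$, up to factors polynomial in $d$. Function values alone attain this bound. The exponential rate is unchanged if the method may instead smooth polynomials of degree $o(d)$ in the objective, provided that it is deterministic or that its integrals carry an arbitrarily small Gaussian error. Under the same proviso, for an absolute constant $c>0$ and $2\leqslant\kappa\leqslant e^{cd}$, the cost remains exponential up to degree $cd\sqrt\kappa$. This degree is optimal up to a factor $\mathcal O(\log\kappa)$: when the minimum value is known, degree $\mathcal O(d\sqrt\kappa\log\kappa)$ reduces the cost to $\mathcal O(d\log\frac1\epsilon)$ integrals.

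## 1 Introduction

Many derivative-free methods estimate the gradient of a smoothed objective [1]. This gradient depends on the whole landscape, so one may hope that it leads past local minima. Luo, Xu and Dong [2] studied this idea for the finite-difference derivative-free descent (FD-DFD) method, applied to the problem
$$x_*=\arg\min_{x\in\mathbb R^d}f(x)$$
under the following condition. All norms are Euclidean.

**Assumption 1.** There are $x_*\in\mathbb R^d$ and $0<l<L<\infty$ such that, with $f_*=f(x_*)$,
$$f_*+\frac l2\|x-x_*\|^2\leqslant f(x)\leqslant f_*+\frac L2\|x-x_*\|^2\qquad\text{for all }x\in\mathbb R^d.$$

They state a linear rate with a per-iteration cost almost independent of $d$, and they attribute it to the global information in a smoothed gradient. We ask how much information this is. To separate the question from sampling error, we charge one query for an entire integral, whatever its kernel. We also allow a polynomial to be applied to $f$ before smoothing. The plain FD-DFD direction has degree one in $f$, and its normalized version uses degree two. Throughout,
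$$\kappa=\frac Ll,\qquad \delta=\frac{L-l}{L+l},\qquad K=\frac{L+l}{2\sqrt{Ll}}=(1-\delta^2)^{-1/2}.$$

Our main result is that low-degree smoothing has the same exponential cost as plain evaluation. A method of degree $p\leqslant d$ needs at least
$$\left[\Big(\frac{p}{(\kappa+1)d}\Big)^{Cp}K^d-1\right]\log\frac1\epsilon$$
queries to reduce a bound on the squared distance to $x_*$ by the factor $\epsilon$, even if it knows $l$, $L$ and $f_*$ (Theorem 2.2). Here $C$ is an absolute constant. The base $K$ cannot be increased (Theorem 3.1). For $2\leqslant\kappa\leqslant e^{cd}$ and known $f_*$, the cost stops being exponential at a degree between $cd\sqrt\kappa$ and $Cd\sqrt\kappa\log\kappa$ (Theorems 2.3 and 3.2).

For $p=1$, the main bound covers randomized methods with exact access to arbitrary linear functionals, and the hard objectives are $C^\infty$. For higher degrees, the hard objectives may be discontinuous, as Assumption 1 permits. In that case a randomized method receives its integrals with a Gaussian error, whose positive variance it may choose freely.

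Other linearly convergent methods for this class appear in [3,4]. The method of [3], called RAD in [2], averages samples with exponential weights, and its sample-size estimates grow exponentially with $d$. Convergence results for smoothing a power or an exponential of the objective are given in [5,6]. We know of no earlier lower bound on the degree that a polynomial transform must have.

The closest lower bounds concern convex optimization with erroneous function values [7–9]. They hide a direction in a small spherical cap, an idea that we borrow. Those arguments need every query to miss the cap, whereas a Gaussian integral always meets it. Deterministic optimization from linear functionals is classical for convex symmetric function classes [10], but our class is neither convex nor symmetric.

Our proof draws on four further ideas: nested instances [11], masking a signal from adaptive measurements by Gaussian noise [12], planting a path in a Gaussian tree [13,14], and moment matching with Chebyshev polynomials [15]. The main difficulty is that Assumption 1 forces the mask to vanish at $x_*$, while a single exact query can probe all scales at once.

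Sect. 2 defines the queries and proves the lower bounds. Sect. 3 compares them with two algorithms. Sect. 4 applies them to FD-DFD, and Sect. 5 concludes.

## 2 Smoothing methods

### 2.1 Queries

Let $\mathcal F$ be the set of Borel functions satisfying Assumption 1 with the given $l,L$, with $f_*=0$ and with $\|x_*\|\leqslant1$. A method makes at most $m$ adaptive queries and outputs a point $\hat x$. Computation between queries is free. We consider two kinds of method.

A **linear method** may be randomized, and it is promised that $f\in\mathcal F\cap C^\infty$. A query is any linear functional on the space of $C^\infty$ functions of at most quadratic growth, and the answer is exact. Examples are values, partial derivatives of any order, and the components of
$$\nabla f_\sigma(x)=\sigma^{-1}\mathbb E[f(x+\sigma\xi)\xi],\qquad \xi\sim\mathcal N(0,I_d).$$
For linear methods we put $p=1$.

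A **method of degree $p$** is promised that $f\in\mathcal F$. A query is either an exact value $f(x)$ or an integral
$$J(f)=\sum_{j=1}^p\int f(x)^j\,\mu_j(\mathrm dx).\tag{1}$$
Here the $\mu_j$ are finite signed Borel measures without atoms, with $\int\|x\|^{2j}\,|\mu_j|(\mathrm dx)<\infty$. A deterministic method receives $J(f)$ exactly. A randomized method chooses any $\tau>0$ along with the query and receives $J(f)+\tau\zeta$, where $\zeta$ is a fresh standard normal variable. The cost does not depend on $\tau$.

As usual, the choices of a method are defined for all real answers and are measurable in those answers and in the random seed. For linear functionals, we require this after restriction to each finite-dimensional space.

For $0<\epsilon<1$, a method **reaches accuracy $\epsilon$** if
$$\mathbb P\big(\|\hat x-x_*\|^2\leqslant\epsilon\big)\geqslant\epsilon$$
for every promised objective. For $\epsilon\leqslant\frac12$, this asks no more than success with probability $\frac12$.

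### 2.2 Hard objectives

Consider the tree of words of length at most $k$ over $\{1,\dots,N\}$. We write $|v|$ for the length of $v$, $v^-$ for its parent, and $v\preceq w$ if $v$ is a prefix of $w$. Leaves are the words of length $k$. For a leaf $w$ and a node $v\not\preceq w$, let $j(v,w)\geqslant1$ be $|v|$ minus the length of the longest common prefix of $v$ and $w$.

**Definition 2.1.** Let $N\geqslant2$, $0<r\leqslant\frac1{16}$, $0<\beta<1$ and $H,S\geqslant1$. A *tree family* of depth $k$ assigns a Borel function $F_v\geqslant0$ of at most quadratic growth to each node, and a point $c_w$ with $\|c_w\|\leqslant2$ to each leaf. For every leaf $w$ and every $x$, we require:

- **(T1)** $\|c_w-c_{w'}\|\geqslant r^k$ for every other leaf $w'$;
- **(T2)** $\frac l2\|x-c_w\|^2\leqslant\beta F_w(x)$ and $F_w(x)\leqslant\frac L2\|x-c_w\|^2$;
- **(T3)** if $v\not\preceq w$ and $F_v(x)\neq F_{v^-}(x)$, then both values are at most $HF_w(x)$;
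- **(T4)** $\sum_{v\not\preceq w}j(v,w)\,|F_v(x)-F_{v^-}(x)|\leqslant SF_w(x)$.

By (T2), every function between $\beta F_w$ and $F_w$ satisfies Assumption 1 with minimizer $c_w$. Conditions (T3) and (T4) will let us fit faint copies of all the wrong branches into this gap.

Our first family has nearly $K^d$ branches at each node.

**Lemma 2.1.** *Let $d\geqslant2$ and $0<5\eta\leqslant\delta$, and suppose that $b=(1-(\delta-4\eta)^2)^{(d-1)/2}\leqslant\frac1{16}$. Put $M=\lceil d\log(3/\eta)\rceil$. For some $N\in[\frac1{10b},\frac1b]$, there are tree families of $C^\infty$ functions of every depth with*
$$r=\eta^2/8,\qquad\beta=1-\eta/2,\qquad H=r^{-3},\qquad S=2HM.$$

*Proof.* **Directions.** Put $t=\delta-4\eta$. The substitution $s=\sin\psi/\sin\phi$ shows that
$$\int_0^\phi\sin^{d-2}\psi\,\mathrm d\psi\leqslant\sin^{d-1}\phi\int_0^{\pi/2}\sin^{d-2}\psi\,\mathrm d\psi\qquad(0<\phi\leqslant\pi/2).$$
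Hence a uniform unit vector has absolute inner product at least $t$ with a given unit vector with probability at most $b$.

Draw $n=\lfloor1/(4b)\rfloor\geqslant\max\{4,1/(5b)\}$ independent uniform unit vectors. The expected number of pairs with absolute inner product above $t$ is at most $n/8$. So with probability at least $3/4$ there are at most $n/2$ such pairs.

Fix an $\eta$-net of the sphere with at most $(3/\eta)^d$ points. The probability that some net point has absolute inner product at least $t$ with $M$ of the vectors is at most $(3/\eta)^d(nb)^M\leqslant(e/4)^M<3/4$.

Take an outcome with at most $n/2$ offending pairs and no such net point, and delete one vector from each offending pair. We obtain unit vectors $z_1,\dots,z_N$ with $N\geqslant n/2$ and
$$|\langle z_i,z_{i'}\rangle|\leqslant\delta-4\eta\quad(i\neq i'),\qquad \#\{i:|\langle z,z_i\rangle|>\delta-3\eta\}\leqslant M\quad(\|z\|\leqslant1).\tag{2}$$

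**Functions.** Set $c_\emptyset=0$ and $c_{ui}=c_u+r^{|u|}z_i$. Then $\|c_w-c_v\|\leqslant2r^{|v|}$ for $v\preceq w$. Let $B_v$ be the closed ball with center $c_v$ and radius $r^{|v|}/\eta$. Put
$$D_v(x)=\|x-c_v\|^2+r^{2|v|}\quad(|v|<k),\qquad D_w(x)=\|x-c_w\|^2\quad(|w|=k).$$
The map $\pi(\xi)=2\xi/(1+\|\xi\|^2)$ is $2$-Lipschitz, takes values in the unit ball and fixes unit vectors. For $v=ui$, put $\xi=(x-c_u)/r^{|u|}$ and $t_v(x)=\langle\pi(\xi),z_i\rangle$. Then
$$\|x-c_v\|^2=D_u(x)\,(1-t_v(x)).\tag{3}$$
Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(s)=0$ for $|s|\leqslant\delta-3\eta$ and $\chi(s)=1$ for $|s|\geqslant\delta-2\eta$. Define
$$\chi_v=\chi\circ t_v,\qquad F_\emptyset=D_\emptyset,\qquad F_v=F_{v^-}+\chi_v\,(D_v-D_{v^-}).$$
We use two facts about the cutoffs.

(a) If $\chi_{ui}(x)\neq0$, then $\|\pi(\xi)\|>2\eta$, that is, $1+\|\xi\|^2<\|\xi\|/\eta$. Hence $x\in B_u$ and $D_u(x)\leqslant r^{2|u|}/\eta^2$.

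(b) On $B_{ui}$ we have $\|\pi(\xi)-z_i\|\leqslant2r/\eta=\eta/4$. By (2), $\chi_{ui}=1$ and $\chi_{ui'}=0$ there for all $i'\neq i$.

It follows that sibling balls are disjoint and lie in the ball of their parent, which gives (T1). It also follows that $\chi_v(x)\neq0$ forces $\chi_u(x)=1$ for every nonempty proper prefix $u$ of $v$. Whenever these earlier cutoffs all equal one at $x$,
$$F_{v^-}=D_{v^-},\qquad F_v=(1-\chi_v)D_{v^-}+\chi_vD_v\qquad\text{at }x.\tag{4}$$

**Condition (T2).** Let $v\preceq w$ and $u=v^-$, and suppose that $\chi_v(x)<1$. Then $|t_v(x)|\leqslant\delta-2\eta$. Since $\|c_w-c_v\|\leqslant2r\sqrt{D_u}$ and $\|x-c_v\|\leqslant\sqrt{2D_u}$, the squared distances from $x$ to $c_w$ and to $c_v$ differ by at most $6rD_u\leqslant\eta D_u$. By (3),
$$\big|\,\|x-c_w\|^2-D_u(x)\big|\leqslant(\delta-\eta)D_u(x).\tag{5}$$
This inequality is trivial for $u=w$.

If all cutoffs along $w$ equal one at $x$, then $F_w(x)=D_w(x)$. Otherwise let $v$ be the first prefix with $\chi_v(x)<1$. All later cutoffs vanish at $x$, so by (4) the value $F_w(x)$ is a convex combination of $D_{v^-}(x)$ and $D_v(x)$. Both of these satisfy (5). In all cases, therefore, (5) holds with $F_w$ in place of $D_u$. This gives
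$$\frac{\|x-c_w\|^2}{1+\delta}\leqslant\beta F_w(x),\qquad F_w(x)\leqslant\frac{\|x-c_w\|^2}{1-\delta}.$$
Multiplying every $F_v$ by $Ll/(L+l)$ yields (T2). The remaining conditions are unaffected by this factor, so we omit it.

**Conditions (T3) and (T4).** Let $v\not\preceq w$ and $\chi_v(x)\neq0$. Put $j=j(v,w)$ and $h=|v|-j$, and write $w_i$ for the prefix of $w$ of length $i$. The prefix of $v$ of length $h+1$ is a sibling of $w_{h+1}$, and its cutoff is nonzero at $x$. By (a) and (b), $x\in B_{w_h}\setminus B_{w_{h+1}}$. Hence $\|x-c_w\|\geqslant(1/\eta-2)r^{h+1}\geqslant2r^{h+1}$, and so $F_w(x)\geqslant r^{2h+2}$.

By (3), $D_v\leqslant3D_{v^-}$. Now (4) and (a) give
$$\max\{F_v(x),F_{v^-}(x)\}\leqslant3\eta^{-2}r^{2(h+j-1)}\leqslant Hr^{2(j-1)}F_w(x),$$
which proves (T3).

Given $x$ and $w$, the number $h$ is determined. Given also $j$, the parent $v^-$ is determined, because its ball contains $x$. By (2), at most $M$ nodes $v$ remain. Since $\sum_jjr^{2(j-1)}\leqslant2$, condition (T4) follows. ∎

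Our second family has fewer branches, but it leaves a much wider gap between $\beta F_w$ and $F_w$.

**Lemma 2.2.** *If $\kappa\geqslant2^{16}$, there are tree families of every depth with $N=2^d$, $r=\frac1{16}$, $\beta=2^{14}/\kappa$, $H=1$ and $S=2$.*

*Proof.* By comparing volumes, a maximal $\frac12$-separated subset of the unit ball has at least $2^d$ points. Choose $z_1,\dots,z_N$ among them and define $c_v$ as before. Then $\|c_w-c_v\|\leqslant\frac32r^{|v|}$ for $v\preceq w$. Let $B_v$ be the closed ball with center $c_v$ and radius $2r^{|v|}$. Sibling balls are disjoint and lie in the ball of their parent, so (T1) holds.

Put $F_\emptyset(x)=\max\{1,\|x\|^2/4\}$. For $v\neq\emptyset$, let $F_v=F_{v^-}$ outside $B_v$. On $B_v$, let $F_v=r^{2|v|}$ if $|v|<k$, and $F_v(x)=\|x-c_v\|^2$ if $|v|=k$.

On $B_w$, on each set $B_{v^-}\setminus B_v$ with $v\preceq w$, and outside $B_\emptyset$, the triangle inequality gives
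$$\tfrac1{32}\sqrt{F_w(x)}\leqslant\|x-c_w\|\leqslant4\sqrt{F_w(x)}.$$
So (T2) holds after multiplying all the functions by $2^{-11}L$.

Finally, let $v\not\preceq w$, $x\in B_v$ and $j=j(v,w)$. Then $F_v(x)\leqslant F_{v^-}(x)=r^{2(j-1)}F_w(x)$. For given $x$ and $w$, there is at most one such $v$ for each $j$. This proves (T3) and (T4). ∎

### 2.3 Analyses

We first show that a path hidden in Gaussian noise must be paid for at every level of the tree. The coordinates on the path carry no noise, which is what will allow the mask to vanish at the minimizer.

**Lemma 2.3.** *Let $\theta\geqslant1$, and let $w$ be a uniformly random leaf. Define a vector $y$, indexed by the nonempty words, by $y_v=\theta$ for $v\preceq w$, with all other coordinates independent and standard normal. Any randomized procedure that makes $m$ adaptive exact linear measurements of $y$ outputs $w$ with probability at most*
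$$\sqrt2\left[\frac{300\,\theta^2}{N}\Big(1+\frac mk\Big)\right]^{k/2}.$$

*Proof.* Fix the seed of the procedure and put $\lambda=1/(2\theta)$. Append to $y$ another $m$ independent standard normal coordinates, called spare coordinates. Let $e_v$ denote the coordinate vector of the node $v$.

**A supervised run.** We answer the requests as follows. We keep a prefix $u\preceq w$, initially empty, together with orthonormal vectors $a_1,a_2,\dots$ and outcomes $o_i=\langle a_i,y\rangle$. A *phase* is a period during which $u$ does not change.

At the $t$-th request, take the component of the requested vector orthogonal to $a_1,\dots,a_{t-1}$ and to all $e_v$ with $v\preceq u$. Normalize it and call it the *proposal*. If the component is zero, propose the $t$-th spare coordinate vector instead.

Let $\Pi$ be the orthogonal projection onto the span of the proposals of the current phase, including the new one. A proper descendant $v$ of $u$ is *exposed* if
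$$\|\Pi e_v\|>\lambda\,2^{|u|-|v|}.$$
If some prefix of $w$ is exposed, replace $u$ by the shortest such prefix, discard the proposal, and treat the same request again in the new phase. Otherwise, accept the proposal as $a_t$ and observe $o_t$. The requested measurement is then computed, by a fixed rule, from $o_1,\dots,o_t$ and the values $y_v=\theta$ for $v\preceq u$.

These rules give the procedure correct answers. They also define a run for every pair $(w,o)$ with $o\in\mathbb R^m$, in which $a_t$ depends only on $w$ and $o_1,\dots,o_{t-1}$. Let $\mathbb P_0$ be the law under which $w$ is uniform and $o$ is an independent standard normal vector.

**Change of measure.** Let $A$ be the $m\times k$ matrix with entries $\langle a_t,e_{w_i}\rangle$, where $w_i$ is the prefix of $w$ of length $i$. The rows accepted while $|u|=h$ vanish in the columns $i\leqslant h$. Their part of a column $i>h$ has norm at most $\lambda2^{h-i}$. By the Cauchy–Schwarz inequality, for every $z\in\mathbb R^k$,
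$$\|Az\|^2\leqslant\lambda^2\sum_h\Big(\sum_{i>h}2^{h-i}|z_i|\Big)^2\leqslant\lambda^2\sum_h\sum_{i>h}2^{h-i}z_i^2\leqslant\lambda^2\|z\|^2.\tag{6}$$

Put $s=(\theta,\dots,\theta)\in\mathbb R^k$. Given $w$, the true density of the outcomes at a point $o$ equals the density for the fixed vectors $a_1,\dots,a_m$ of that run, since both are products of the same conditional densities. The latter is the normal density with mean $As$ and covariance $I-AA^\top$.

Apply Bayes' formula to a standard normal vector conditioned to equal $s$ on the path. It shows that the likelihood ratio with respect to $\mathbb P_0$ is
$$\Lambda=\det(I-A^\top A)^{-1/2}\exp\Big(\tfrac12\|s\|^2-\tfrac12(s-A^\top o)^\top(I-A^\top A)^{-1}(s-A^\top o)\Big).$$
By (6) and $(I-A^\top A)^{-1}\succeq I$, we have $\Lambda\leqslant(4/3)^{k/2}e^{\langle As,o\rangle}$.

The $t$-th entry of $As$ depends only on $w$ and earlier outcomes. Hence $\exp(2\langle As,o\rangle-2\|As\|^2)$ has mean one under $\mathbb P_0$. Also $\|As\|^2\leqslant k/4$ by (6). Therefore $\mathbb E_0\Lambda^2\leqslant(4/3)^ke^{k/2}\leqslant(9/4)^k$, and
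$$\mathbb P(\text{success})^2\leqslant(9/4)^k\,\mathbb P_0(\text{success}).\tag{7}$$

**Counting runs.** Fix $o$. A run, and hence its output, is determined by the list $(v_1,n_1),(v_2,n_2),\dots$, where $v_i$ is the prefix that ends phase $i$ and $n_i$ is the number of proposals in that phase. At most $k$ proposals are discarded, so $\sum_in_i\leqslant m+k$.

Given an initial part of the list, the proposals of the next phase follow a fixed orthonormal sequence for as long as that phase lasts. Let $n(v)$ be the first position in this sequence at which $v$ is exposed, or $\infty$ if there is none. The next entry of the list, if any, has the form $(v,n(v))$.

A projection of rank $n$ has trace $n$. So at most $n4^j/\lambda^2$ nodes lying $j$ levels below $u$ have $n(v)\leqslant n$. With $\alpha=k/(m+k)$, this gives
$$\sum_{|v|=|u|+j}e^{-\alpha n(v)}\leqslant\frac{4^j}{\lambda^2}\int_0^\infty\alpha ne^{-\alpha n}\,\mathrm dn=\frac{4^j}{\lambda^2\alpha}.$$

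Put $\omega=\lambda^2\alpha/12$. Give the entry $(v,n(v))$ the weight $\omega^{|v|-|u|}e^{-\alpha n(v)}$, and give a list the product of the weights of its entries. The possible next entries have total weight at most $\sum_{j\geqslant1}(4\omega)^j/(\lambda^2\alpha)\leqslant\frac12$. So all lists together have weight at most $2$.

Every list that occurs has weight at least $(\omega/e)^k$. Hence there are at most $2(e/\omega)^k$ possible outputs for this $o$, and
$$\mathbb P_0(\text{success})\leqslant2\left[\frac{48e\,\theta^2}N\Big(1+\frac mk\Big)\right]^k.$$
Together with (7) and $108e<300$, this proves the lemma. ∎

Next we turn $y$ into an objective. The query (1) is not linear in $f$, but it is linear in the moments of a random value assigned to each point. We therefore prescribe those moments as affine functions of $y$.

Fix a tree family. Let $q$ be the odd number in $\{p,p+1\}$, and let $T_q$ be the Chebyshev polynomial of degree $q$. Set
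$$T_*=T_q\Big(\frac{\max\{1+\beta,\,2H-1-\beta\}}{1-\beta}\Big),\qquad\gamma=\sqrt{2\log(8N)},\qquad\theta=16q^4T_*S\gamma.\tag{8}$$
Let $Z$ be uniform on $[\beta,1]$. For polynomials $P$ of degree at most $q$, define
$$\mathcal M_{y,x}[P]=\mathbb EP(ZF_\emptyset(x))+\sum_{v\neq\emptyset}\frac{y_v}\theta\,\mathbb E\big[P(ZF_v(x))-P(ZF_{v^-}(x))\big].\tag{9}$$
Call $(w,y)$ *good* if $y_v=\theta$ for $v\preceq w$ and $|y_v|\leqslant\gamma\,j(v,w)$ for all other $v$.

**Lemma 2.4.** *If $(w,y)$ is good, then for every $x$ there is a probability measure $\nu_{y,x}$ on at most $(q+1)/2$ points of $[\beta F_w(x),F_w(x)]$ such that*
$$\int P\,\mathrm d\nu_{y,x}=\mathcal M_{y,x}[P]\qquad(\deg P\leqslant q).$$
*Its nodes and weights are Borel functions of the $q$ numbers $\mathcal M_{y,x}[t^j]$, $1\leqslant j\leqslant q$, alone.*

*Proof.* The first term of (9) and the terms on the path telescope to $\mathbb EP(ZF_w(x))$. If $F_w(x)=0$, the other terms vanish by (T4), and we take the unit mass at zero. Suppose now that $F_w(x)>0$.

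We use two classical inequalities [16]. Let $Q$ have degree at most $q$, with $|Q|\leqslant Q_0$ on an interval of length $\ell$. Markov's inequality says that $|Q'|\leqslant2q^2Q_0/\ell$ on the interval. Chebyshev's inequality says that $|Q|\leqslant Q_0T_q(2s/\ell)$ at distance $s\geqslant\ell/2$ from its midpoint.

Suppose that $Q\geqslant0$ on $[\beta,1]$, with maximum $Q_0$ there. By Markov's inequality, the graph of $Q$ lies above a triangle of height $Q_0$ and base $(1-\beta)/(2q^2)$. So $Q_0\leqslant4q^2\,\mathbb EQ(Z)$. Chebyshev's inequality gives $|Q|\leqslant T_*Q_0$ on $[0,H]$, and Markov's inequality on $[0,H]$ then gives
$$\max_{[0,H]}|Q'|\leqslant8q^4T_*\,\mathbb EQ(Z).$$

Apply this to $Q(t)=P(tF_w(x))$, where $P\geqslant0$ on $I=[\beta F_w(x),F_w(x)]$. By (T3) and (T4), the terms of (9) off the path have total absolute value at most
$$\frac\gamma\theta\,S\cdot8q^4T_*\,\mathbb EP(ZF_w(x))=\tfrac12\,\mathbb EP(ZF_w(x)).$$
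Thus $\mathcal M=\mathcal M_{y,x}$ is positive on every nonzero polynomial of degree at most $q$ that is nonnegative on $I$. Also $\mathcal M[1]=1$.

We take $\nu_{y,x}$ to be the Gaussian quadrature of $\mathcal M$, and recall its construction. Write $q=2n-1$. The form $\mathcal M[PQ]$ is an inner product on polynomials of degree below $n$. So there is a unique monic $P_n$ of degree $n$ orthogonal to all of them.

The polynomial $P_n$ changes sign $n$ times inside $I$. Otherwise, multiplying it by the linear factors at its sign changes would give a nonzero polynomial of one sign on $I$ that is annihilated by $\mathcal M$. Division by $P_n$ shows that $\mathcal M[P]=\sum_i\omega_iP(s_i)$ for $\deg P\leqslant q$, where $s_1<\dots<s_n$ are the zeros of $P_n$. Testing the squared Lagrange polynomials gives $\omega_i>0$.

The nodes and weights depend continuously on the moments and make no reference to $I$. The case $F_w(x)=0$ is recognized by $\mathcal M[t]=0$. ∎

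**Theorem 2.1.** *Suppose that tree families with parameters $N,r,\beta,H,S$ exist for every depth, and define $\theta$ by (8). If a method of degree $p$ reaches accuracy $\epsilon$ with $m$ queries, then*
$$m\geqslant\left(\frac{r^4N}{1200\,q\,\theta^2\log(1/r)}-1\right)\log\frac1\epsilon.$$
*If the families consist of $C^\infty$ functions, the same holds for linear methods with $q=1$.*

*Proof.* **Restarting.** Both Assumption 1 and the types of query are preserved when $f$ is replaced by $f(a+R\,\cdot)/R^2$. Run the method $s$ times. Start with $a=0$ and $R=2$. After each stage, move $a$ to the output and multiply $R$ by $\sqrt\epsilon$.

If $f_*=0$ and $\|x_*\|\leqslant2$, the final squared error is at most $4\epsilon^s$ with probability at least $\epsilon^s$. Given the depth $k$, choose the least $s$ with $\epsilon^s<r^{2k}/16$. By (T1), if $x_*=c_w$, the restarted method identifies $w$ with probability at least
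$$\epsilon^s\geqslant\epsilon\,r^{2k}/16.\tag{10}$$
We show that this method can be simulated with $qsm$ linear measurements of $y$, in such a way that (10) remains valid for every good pair $(w,y)$.

**Linear methods.** Take $f(x)=\mathcal M_{y,x}[t]$. This is a $C^\infty$ function that depends affinely on $y$, so each query costs one measurement. For good $(w,y)$, Lemma 2.4 and (T2) show that it satisfies Assumption 1 with $x_*=c_w$ and $f_*=0$.

**Methods of degree $p$.** Answer the query (1) by
$$\bar J=\sum_j\int\mathcal M_{y,x}[t^j]\,\mu_j(\mathrm dx),$$
adding $\tau\zeta$ in the randomized case. This costs one measurement. Answer a value query at a new point $x$ by an independent sample from $\nu_{y,x}$, which costs $q$ measurements. At a repeated point, repeat the answer. If the moments define no quadrature, answer zero.

Fix a good pair $(w,y)$. We must show that the guarantee (10), which concerns actual objectives, applies to these simulated answers.

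*Deterministic case.* We use the theorem of Dvoretzky, Wald and Wolfowitz [17]. Given finitely many finite atomless signed measures, and Borel weights $\omega_i\geqslant0$ with $\sum_{i\leqslant n}\omega_i=1$, it provides a Borel partition $A_1,\dots,A_n$ with $\mu(A_i)=\int\omega_i\,\mathrm d\mu$ for every $i$ and each given measure $\mu$.

Fix a simulated run. Let $s_i(x)$ and $\omega_i(x)$ be the nodes and weights of $\nu_{y,x}$. Apply the theorem to the measures $s_i(x)^j\mu_j(\mathrm dx)$ arising from all integral queries of the run. Put $f=s_i$ on $A_i$, and then reset $f$ at the finitely many evaluated points to the answers given there. This function satisfies Assumption 1 with $x_*=c_w$ and $f_*=0$, and it produces exactly the same run. So the run identifies $w$.

*Randomized case.* Partition $\mathbb R^d$ into dyadic cubes of side $2^{-i}$, and label the cubes by independent uniform variables on $(0,1)$. Let $f_i(x)$ be the quantile of $\nu_{y,x}$ at the label of the cube containing $x$. Every realization of $f_i$ is a Borel function satisfying Assumption 1 with $x_*=c_w$ and $f_*=0$. So (10) holds for the random objective $f_i$.

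For a fixed query (1), $\mathbb EJ(f_i)=\bar J$. Let $\tilde\mu_j=(\frac L2\|x-c_w\|^2)^j|\mu_j|$, which is finite and atomless. The variance of $\int f_i^j\,\mathrm d\mu_j$ is at most the $\tilde\mu_j\otimes\tilde\mu_j$ measure of the set of pairs lying in a common cube. This tends to the measure of the diagonal, which is zero. Hence $J(f_i)\to\bar J$ in probability.

Now fix the seed and a sequence of answers $(o_t)$. These fix all the queries. As reference measure, use Lebesgue measure for each integral answer, and counting measure on the nodes for each value answer. Under $f_i$, the sequence has density
$$\mathbb E\Big[\prod_{\text{integrals}}\varphi_{\tau_t}\big(o_t-J_t(f_i)\big)\prod_{\text{values}}\mathbf 1\{f_i(x_t)=o_t\}\Big],$$
where $\varphi_\tau$ is the $\mathcal N(0,\tau^2)$ density. For large $i$, distinct evaluated points lie in distinct cubes. Since $\varphi_\tau$ is bounded and continuous, this density converges to that of the simulation. By Scheffé's lemma, the laws of the answers converge in total variation. Averaging over the seed transfers (10) to the simulation.

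**Conclusion.** Draw $(w,y)$ as in Lemma 2.3. At most $kN^j$ nodes have $j(v,w)=j$. Each of them violates goodness with probability at most $e^{-j^2\gamma^2/2}\leqslant(8N)^{-j}$. By independence, $(w,y)$ is good with probability at least $\exp(-2k\sum_{j\geqslant1}8^{-j})=e^{-2k/7}$. Lemma 2.3 now gives
$$e^{-2k/7}\,\frac{\epsilon\,r^{2k}}{16}\leqslant\sqrt2\left[\frac{300\,\theta^2}N\Big(1+\frac{qsm}k\Big)\right]^{k/2}.$$
Raise both sides to the power $2/k$ and let $k\to\infty$. Since $s/k\to2\log(1/r)/\log(1/\epsilon)$, we obtain
$$1+\frac{2qm\log(1/r)}{\log(1/\epsilon)}\geqslant\frac{r^4N}{600\,\theta^2}.$$
The claim follows because $2q\log(1/r)\geqslant1$. ∎

Inserting the two families gives our main results.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $\kappa>1$, $1\leqslant p\leqslant d$ and $0<\epsilon<1$, and put $\Gamma=((\kappa+1)d/p)^p$. Every method of degree $p$ that reaches accuracy $\epsilon$ with $m$ queries satisfies*
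$$m\geqslant\big(\Gamma^{-C}K^d-1\big)\log\frac1\epsilon.$$
*The same holds for every linear method, with $\Gamma=(\kappa+1)d$.*

*Proof.* Take $\eta=p/((\kappa+1)d)=(1-\delta)p/(2d)$, so that $\Gamma=\eta^{-p}$. Each of $2^p$, $1/\eta$, $\kappa$ and $K$ is at most $\Gamma$, and $d\leqslant\Gamma^2$.

The claim is trivial whenever $K^d\leqslant\Gamma^C$. This covers $d=1$. It also covers $\delta<5\eta$, because then $K^2\leqslant1+5\eta/(1-\delta)$ and $K^d\leqslant e^{2p}$.

In the remaining cases,
$$1-(\delta-4\eta)^2\leqslant1-\delta^2+8\eta\leqslant(1-\delta^2)(1+4p/d).$$
So the number $b$ of Lemma 2.1 satisfies $K^{d-1}e^{-2p}\leqslant1/b\leqslant K^d$. If $b>\frac1{16}$, the claim is again trivial.

Otherwise Lemma 2.1 applies, with $\Gamma^{-\mathcal O(1)}K^d\leqslant N\leqslant K^d$. Since $T_q(s)\leqslant(2s)^q$ for $s\geqslant1$, we have $T_*\leqslant(8H/\eta)^{2p}=\Gamma^{\mathcal O(1)}$. The numbers $q$, $1/r$, $S$ and $\gamma$ are also at most $\Gamma^{\mathcal O(1)}$, with absolute constants. Theorem 2.1 completes the proof. ∎

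**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. If $2\leqslant\kappa\leqslant e^{cd}$ and $1\leqslant p\leqslant cd\sqrt\kappa$, then every method of degree $p$ that reaches accuracy $\epsilon\in(0,1)$ uses at least $e^{cd}\log\frac1\epsilon$ queries.*

*Proof.* The hypotheses imply $d\geqslant(\log2)/c$ and $e^{2cd}-1\geqslant e^{cd}$. So it suffices to prove a bound of the form $(X-1)\log\frac1\epsilon$ with $X\geqslant e^{2cd}$.

Suppose first that $\kappa\leqslant2^{16}$. Then $p/d\leqslant256c$, so $d^{-1}\log\Gamma$ tends to zero uniformly as $c\to0$. Since $K>1.06$, Theorem 2.2 applies with $X\geqslant1.03^d$ when $c$ is small.

Suppose next that $\kappa>2^{16}$, and use Lemma 2.2. Since $\beta\leqslant\frac14$,
$$T_*=T_q\Big(\frac{1+\beta}{1-\beta}\Big)\leqslant\Big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\Big)^q\leqslant e^{3q\sqrt\beta}\leqslant e^{768p/\sqrt\kappa}.$$
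Theorem 2.1 gives $X\geqslant2^de^{-1536cd}/(C_1p^9d)$ with an absolute constant $C_1$. As $p\leqslant de^{cd/2}$ and $d\geqslant(\log2)/c$, this exceeds $e^{2cd}$ when $c$ is small. ∎

## 3 Comparison of function values and smoothing

We now show that the base in Theorem 2.2 is sharp, and that the degree in Theorem 2.3 is nearly sharp. The first of these facts needs no smoothing.

**Theorem 3.1.** *Under Assumption 1, suppose that $l$, $L$ and a ball of radius $R$ containing $x_*$ are known. A deterministic method finds a point within $R/2$ of $x_*$ using $\mathcal O(d^2\log^2(2d\kappa)\,K^d)$ function values.*

*Proof.* Put $r_0=R/(4\sqrt\kappa)$, $r_1=2R(d+1)$ and $\alpha^{-1}=15K^d(1+d\log(r_1/r_0))$. Start with an $(r_0/d)$-net $G$ of the ball with at most $(12d\sqrt\kappa)^d$ points. Let $g_*$ be a net point nearest to $x_*$. Call a closed ball *heavy* if it contains at least an $\alpha$ fraction of the current set $G$. We delete points by two moves.

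(A) If some ball of radius $r_0$ is heavy, evaluate $f$ at its center, record the center, and delete the points of the ball.

(B) Suppose that two heavy balls have the same radius $s\geqslant r_0$ and centers more than $2K(1+1/d)s$ apart. Translate so that the centers are $\pm a$. Expanding the squares gives
$$\|z-a\|<\|a\|/K\iff L\|z-\delta a\|^2<l\|z+\delta a\|^2.$$
If $g_*$ lies in the ball at $a$, then $\|x_*-a\|<\|a\|/K$, and so $f(\delta a)<f(-\delta a)$. If $g_*$ lies in the other ball, the reverse inequality holds. Two evaluations therefore identify a heavy ball that misses $g_*$. Delete its points.

We claim that a move is available whenever $G$ is nonempty. Suppose not, and let $h(x)$ be the least radius of a heavy ball centered at $x$. The function $h$ is $1$-Lipschitz and exceeds $r_0$. The set $\{h\leqslant s\}$ has diameter at most $2K(1+1/d)s$. By the isodiametric inequality, which says that balls maximize volume for a given diameter, its volume is at most $eK^ds^dV$. Here $V$ is the volume of the unit ball. For $\phi=h^{-d}\mathbf 1\{h\leqslant r_1\}$, integration over level sets gives
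$$\int\phi\leqslant eK^dV\big(1+d\log(r_1/r_0)\big)=\frac{eV}{15\alpha}.\tag{11}$$

Fix $g\in G$ and a unit vector $z$. Let $s_0$ be the first $s$ with $h(g+sz)=s$, capped at $2dR$. Since $h(g)\leqslant2R$, we have $s<h(g+sz)\leqslant r_1$ for $s<s_0$, and $h(g+s_0z)\leqslant(1+1/d)s_0$. Hence $h(g+sz)\leqslant s_1-s$ on $[0,s_0]$, where $s_1=(2+1/d)s_0$. It follows that
$$\int_0^{s_0}\phi(g+sz)s^{d-1}\,\mathrm ds\geqslant(s_1-s_0)\int_0^{s_0}\frac{s^{d-1}\,\mathrm ds}{(s_1-s)^{d+1}}=\frac{s_1-s_0}{d\,s_1}\Big(\frac{s_0}{s_1-s_0}\Big)^d\geqslant\frac1{2ed}.$$
So the integral of $\phi$ over $\{x:\|x-g\|<h(x)\}$ is at least $V/(2e)$. Each $x$ belongs to this set for less than an $\alpha$ fraction of the points $g\in G$. Averaging over $g$ gives $\alpha\int\phi\geqslant V/(2e)$, which contradicts (11) because $2e^2<15$.

Each move deletes at least an $\alpha$ fraction of $G$. So $G$ is empty after at most $1+\alpha^{-1}d\log(12d\sqrt\kappa)$ moves. The point $g_*$ must have been deleted by move (A), so some recorded center lies within $2r_0$ of $x_*$. By Assumption 1, the recorded center of least value lies within $2r_0\sqrt\kappa=R/2$ of $x_*$. ∎

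At high degree the situation changes. The following iteration is a weighted mean, like those of [3,18], with a Chebyshev polynomial in place of the exponential weight.

**Algorithm 1** (Chebyshev-weighted mean)

1. Set $x_1=0$, $R_1=1$ and $n=\lceil4\sqrt\kappa\,(d\log(12\sqrt\kappa)+\log64)\rceil$.
2. For $k=1,2,\dots$, let $B_k$ be the closed ball with center $x_k$ and radius $R_k$, and set
$$W_k(t)=T_n\Big(1+\frac{lR_k^2/32-t}{LR_k^2}\Big)^2,\qquad x_{k+1}=x_k+\frac{\int_{B_k}(x-x_k)W_k(f(x))\,\mathrm dx}{\int_{B_k}W_k(f(x))\,\mathrm dx},\qquad R_{k+1}=\frac{R_k}2.$$

**Theorem 3.2.** *Each iteration of Algorithm 1 uses $d+1$ queries of degree $2n=\mathcal O(d\sqrt\kappa\log(2\kappa))$. For every $f\in\mathcal F$, the iterates satisfy $\|x_{k+1}-x_*\|^2\leqslant4^{-k}$ for all $k$. With Gaussian errors of suitably small variances, the same holds with any prescribed probability below one.*

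*Proof.* Suppose that $x_*\in B_k$, and drop the index $k$ from $B_k$, $R_k$ and $W_k$. On $B$ we have $f\leqslant2LR^2$. If also $\|x-x_*\|\geqslant R/4$, then $f(x)\geqslant lR^2/32$. The argument of $T_n$ then lies in $[-1,1]$, so $W(f(x))\leqslant1$.

Put $s=1/(12\sqrt\kappa)$. The set $x_*+s(B-x_*)$ lies in $B$ and has relative volume $s^d$. On this set $f\leqslant lR^2/72$, so the argument of $T_n$ is at least $1+1/(64\kappa)$. Since $T_n(1+a)\geqslant\frac12(1+\sqrt{2a})^n$ for $a\geqslant0$, the average of $W\circ f$ over $B$ is at least $\frac14s^de^{n/(4\sqrt\kappa)}\geqslant16$.

The points at distance at least $R/4$ from $x_*$ therefore carry at most $1/16$ of the weight. Hence
$$\|x_{k+1}-x_*\|\leqslant R/4+2R/16=3R/8.$$

Divide the numerator and the denominator by the volume of $B$. Errors of norm at most $R/2$ in the former and $1/2$ in the latter then move $x_{k+1}$ by less than $R/8$. So the induction continues, and the variances can be chosen to make the total probability of larger errors as small as desired. ∎

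Theorems 2.2, 3.1 and 3.2 give the following comparison, since $\log\Gamma=o(d)$ when $p=o(d)$.

**Corollary 3.1 (Complexity bound).** *Fix $\kappa>1$, and let $m_*$ be the least number of queries that reaches accuracy $\epsilon$. As $d\to\infty$, uniformly in $0<\epsilon\leqslant\frac12$:*

1. *for linear methods, and for methods of any fixed degree, $m_*/(K^d\log\frac1\epsilon)$ lies between $d^{-\mathcal O(1)}$ and $d^{\mathcal O(1)}$;*
2. *for methods of degree $p=o(d)$, $m_*=K^{d+o(d)}\log\frac1\epsilon$;*
3. *for methods of degree $p\geqslant C_\kappa d$, with a suitable constant $C_\kappa$, $m_*=\mathcal O(d\log\frac1\epsilon)$.*

The third statement counts integrals. Any implementation that computes them from function values is again subject to Theorem 2.2.

## 4 Consequences for the FD-DFD method

Consider a method that uses $n$ queries per iteration. Suppose that, for some constants $A$ and $\rho<1$, it guarantees $\|x_{k+1}-x_*\|^2\leqslant A\rho^k$ with probability at least $\frac12$, for each $k$ and each promised objective. Apply Theorem 2.2 with $\epsilon=A\rho^k$ and let $k\to\infty$. We obtain
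$$n\geqslant\big(\Gamma^{-C}K^d-1\big)\log\frac1\rho.\tag{12}$$

For fixed $\kappa$ and $\rho$, the sample size of FD-DFD must therefore be exponential in $d$. Removing the sampling error does not restore the rate. An exact smoothed gradient consists of $d$ linear queries. Normalizing it by the exact root mean square of $f-f_*$ adds one query of degree two, and the resulting iteration is deterministic. In both cases (12) forces
$$1-\rho\leqslant d^{\mathcal O(1)}K^{-d}$$
for large $d$, whatever the rules for the stepsize and the smoothing radius.

The two examples in [2, Fig. 1] have $\kappa=3$ and $\kappa=65$. The corresponding classes have $K\approx1.15$ and $K\approx4.09$. More generally, $\log K$ has order $(\kappa-1)^2$ for bounded $\kappa$. By Theorems 2.2 and 3.1, methods of fixed degree then have cost polynomial in $d$ exactly when $\kappa-1=\mathcal O(\sqrt{(\log d)/d})$.

Inequality (12) also shows that [2, Theorem 2.3] needs a stronger hypothesis. Its stepsize condition holds for every $\rho$ and $n$ once the stepsize makes $\rho_\alpha=0$. This can be traced to the last step in the proof of [2, Theorem 2.2], where a geometric sum is bounded by $\rho_\alpha/(\rho-\rho_\alpha)$ in place of $\rho/(\rho-\rho_\alpha)$. Our bounds concern the worst case over the class, so they do not conflict with the experiments of [2] on a separable objective.

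## 5 Conclusions

For a fixed ratio $L/l$, neither exact linear information nor smoothing of degree $o(d)$, in the sense of Sect. 2.1, changes the exponential cost $K^d$ of global minimization under Assumption 1. The factor $\log\frac1\epsilon$ multiplies this cost. For $2\leqslant\kappa\leqslant e^{cd}$ and known $f_*$, polynomial smoothing escapes exponential cost at degree $d\sqrt\kappa$, up to a factor $\mathcal O(\log\kappa)$.

Two questions remain open. One is to close this logarithmic gap. The other is whether the lower bounds for $p\geqslant2$ also hold for randomized methods with exact integrals.
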